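# Do More Nodes Make Closeness Testing Local?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a local distribution tester, each node inspects its own samples, and the network rejects as soon as one node raises an alarm. For uniformity testing, locality can be paid for with nodes: in a large enough network, the number of samples per node does not depend on the domain size $n$. We ask whether this remains true when the null hypothesis is not a single known distribution, as in closeness and independence testing.

With private coins, it does not. We determine the sample complexity of closeness testing up to a constant factor, for every number of nodes and every threshold rule between AND and majority. Under the AND rule and at constant distance, $k$ nodes need $\Theta((n^2/\log 2k)^{1/3}+\sqrt n)$ samples each. With unlimited nodes, the cost is $\Theta(\sqrt n/\varepsilon)$ for closeness, and $\Theta(\sqrt n/\varepsilon+(nm/\varepsilon^2)^{1/3})$ for independence on $[n]\times[m]$, $n\ge m$.

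With shared coins, the answer is reversed. Under the same AND rule, $O(1/\varepsilon^3)$ samples per node suffice for both problems, and even for tolerant closeness testing.

**KEYWORDS:** distributed computing, closeness testing, independence testing, local decision, shared randomness

## 1 INTRODUCTION

Suppose that a network of sensors must report when its environment stops behaving normally. The simplest design lets each sensor take a few measurements and decide alone whether to raise an alarm. The network rejects if there is any alarm (the *AND rule*), or if there are at least $T$ alarms (the *$T$-threshold rule*).

Fischer, Meir and Oshman [11] and Meir, Minzer and Oshman [19] studied these rules when "normal" means one fixed distribution, without loss of generality the uniform one. Often no such reference is available. One may only want to know whether today resembles yesterday, or whether two readings have become correlated.

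**Closeness and independence.** In *closeness testing* there are two unknown distributions $\mu,\nu$ on $[n]$, and we must distinguish $\mu=\nu$ from $\|\mu-\nu\|_1\ge\varepsilon$. A centralized tester needs $\Theta(n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2)$ samples [6].

In *independence testing* there is one unknown distribution on $[n]\times[m]$, $n\ge m$. We must decide whether it is a product distribution or is at $\ell_1$ distance at least $\varepsilon$ from every product distribution. The centralized cost is $\Theta(n^{2/3}m^{1/3}/\varepsilon^{4/3}+\sqrt{nm}/\varepsilon^2)$ [10].

**Paying for locality with nodes.** For uniformity, [19] shows that the AND rule saves little until the number of nodes $k$ is exponential in $1/\varepsilon$. This obstacle is temporary. The AND tester of [11] saves a factor of $k^{\Theta(\varepsilon^2)}$, and for constant $\varepsilon$, polynomially many nodes need only a constant number of samples each (see the end of Section 2).

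A referee who may apply an arbitrary decision rule can achieve this for every problem, because with enough nodes it learns the input from one sample per node [1]. This suggests two questions.

1. Can a large network also test closeness and independence locally with few samples per node? Or is there a cost that no number of nodes removes?
2. Does the answer change if the nodes share random coins?

**Our techniques.** A lower bound for unboundedly many nodes cannot discard any event, however unlikely, because the nodes may raise alarms on exactly that event. So it is not enough to bound a statistical distance. We bound the likelihood ratio between two families of inputs for *every* pattern of collisions.

We add a hidden set of heavy elements to the hard distributions used in [19], and show that every collision pattern can be blamed on this set. The likelihood ratio has nonnegative Fourier coefficients, which lets us control its high moments.

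For the upper bounds, a node must have a tiny false-alarm probability without knowing the null distribution. Our private-coin tests have *exactly* the same alarm probability on all yes-instances.

**Contributions.** Throughout, $n\ge8$, $0<\varepsilon\le1/12$, and all implied constants are absolute. Coins are private unless stated otherwise, and different nodes may run different algorithms. Our main result is the full tradeoff for closeness.

**Theorem 1.1.** *Let $1\le T\le\lceil k/2\rceil$ and $L=\log_2(2k/T)$. The individual sample complexity of closeness testing with $k$ nodes and the $T$-threshold rule is*
$$\Theta\left(1+\frac{\sqrt n}{\varepsilon T^{1/4}}+\Big(\frac{n^2}{\varepsilon^4TL}\Big)^{1/3}+\frac{n}{\varepsilon^2\sqrt T\,(L+\sqrt{nL})}\right).$$
*In particular, the AND rule ($T=1$) requires $\Omega(\sqrt n/\varepsilon)$ samples per node for every $k$.*

To read the theorem, fix $\varepsilon$. Under the AND rule, polynomially many nodes save only a factor of $\Theta(\log^{1/3}n)$ over a single node. Reaching the floor of $\sqrt n$ takes $2^{\Theta(\sqrt n)}$ nodes.

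Small thresholds do not help either. For $k\le n$, the cost is $\Theta((n^2/(TL))^{1/3})$, so matching the majority rule requires $T=\Omega(k)$. For uniformity in the same range, a constant threshold is already as good as any decision rule [11, 19].

For independence, we determine the cost that remains when nodes are free.

**Theorem 1.2.** *Let $n\ge m\ge2$ and $T\ge1$. The individual sample complexity of independence testing with the $T$-threshold rule, minimized over the number of nodes, is*
$$\Theta\left(1+\frac{\sqrt n}{\varepsilon T^{1/4}}+\Big(\frac{nm}{\varepsilon^2\sqrt T}\Big)^{1/3}\right).$$

Thus on $[n]\times[n]$, at constant distance, the AND rule can lower the centralized cost from $n$ to $n^{2/3}$, and no further. Shared coins remove both barriers.

**Theorem 1.3.** *For every $0\le\Delta\le2-\varepsilon$, there is a shared-coin tester with the AND rule that distinguishes $\|\mu-\nu\|_1\le\Delta$ from $\|\mu-\nu\|_1\ge\Delta+\varepsilon$, using $n^{O(1/\varepsilon^3)}$ nodes and $O(1/\varepsilon^3)$ samples per node. The same bounds hold for independence testing.*

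So for constant $\varepsilon$ and a network of suitable polynomial size, local closeness testing costs $O(1)$ samples per node with shared coins, and $\Theta((n^2/\log n)^{1/3})$ without them.

We leave open the tradeoff for independence at a given $k$, and the optimal dependence on $\varepsilon$ in Theorem 1.3.

### 1.1 Related Work

The closest work is [11, 19]; see also [18]. To our knowledge, the only earlier lower bounds for our problems under these rules are inherited from uniformity. For the AND rule, [19] gives $\Omega(\sqrt n/(\varepsilon^2\log^2k))$ when $k\le2^{c/\varepsilon}$. Any bound inherited in this way loses its dependence on $n$ as $k$ grows. We take the notion of a gap test from [11], and the Fourier expansion over evenly covered sets from [19].

Distributed closeness testing has been studied with communication as the cost, for two parties [2] and for an interactive referee [9]. Neither work restricts the decision rule. Centralized testers for which *both* errors are small are characterized in [8]. Our nodes face a different task, since they almost never raise an alarm, even on far inputs. Shared coins are known to save a polynomial factor in the number of nodes when the referee is unrestricted [1].

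Several ingredients are borrowed. Hiding light elements behind heavy ones underlies the centralized lower bounds [3, 6, 10, 20]. Random hashing appears in [1, 9], and the splitting of heavy elements in [10].

Theorem 1.3 uses stable sketches [15], in the one-sided form of [17]. It is inspired by the set lower bound protocol of Goldwasser and Sipser [12]: private-coin AND testers resemble the class SBP [4], while shared-coin ones resemble AM. Distribution testing with an actual prover was introduced in [7], and constant-sample verification of farness in that model is studied in [5]. Our model has neither a prover nor interaction.

## 2 PRELIMINARIES

**The model.** Each of $k$ nodes draws $q$ independent samples from each input distribution, and may raise an alarm. The network rejects if and only if there are at least $T$ alarms. It must be correct with probability at least $2/3$ on every yes-instance and every no-instance. The individual sample complexity is the least such $q$.

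**Notation.** We write $a\lesssim b$ for $a=O(b)$. For $f:\{\pm1\}^Q\to\mathbb R$, write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(s)=\prod_{j\in A}s_j$. Norms of such functions are taken under the uniform measure.

We write $f\preceq g$ if $0\le\hat f(A)\le\hat g(A)$ for all $A$. This relation is preserved by sums and products. Comparing the constant coefficients of $f^p$ and $g^p$, we see that $f\preceq g$ implies $\|f\|_p\le\|g\|_p$ for even $p$.

**Probabilistic facts.** We use three elementary estimates.

**Fact 2.1.** *(a) A binomial variable with mean $M\ge8$ is at least $M/2$ with probability at least $1/2$.*

*(b) For $t\ge 1$, the ratio $\Pr[\mathrm{Bin}(N,u)\ge t]/u^t$ is nonincreasing in $u$.*

*(c) If $N\ge2$ and $Nu\le8$, then $\Pr[\mathrm{Bin}(N,u)\ge2]\gtrsim(Nu)^2$.*

*Proof.* Part (a) is Chebyshev's inequality. The ratio in (b) equals $\sum_{j=t}^N\binom{j-1}{t-1}(1-u)^{j-t}$. For (c), use (b) to compare $u$ with $\min(1,8/N)$, where the probability is at least $1/2$. □

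**Fact 2.2.** *Let $W_i\ge0$ be independent, or let each be a nondecreasing function of its own coordinate of a multinomial vector. Then*
$$\mathbb E\min\Big(1,\sum_iW_i\Big)\ge\tfrac12\min\Big(1,\sum_i\mathbb E\min(1,W_i)\Big).$$

*Proof.* Put $W_i'=\min(1,W_i)$. Then $\min(1,\sum W_i)\ge1-\prod(1-W_i')$. By independence or negative association [16], $\mathbb E\prod(1-W_i')\le\exp(-\sum\mathbb EW_i')$. □

**Fact 2.3.** *The majority of $r$ independent signs with means $\beta_j\ge0$, with ties broken by a fair coin, has mean $\gtrsim\min(1,\sum_j\beta_j/\sqrt r)$.*

*Proof.* Generate sign $j$ by forcing it to $+1$ with probability $\beta_j$, and tossing a fair coin otherwise. Suppose that $K$ signs are forced, and let $S$ be the sum of the others. The majority has conditional mean $\Pr[-K<S\le K]\gtrsim\min(1,K/\sqrt r)$. Now apply Fact 2.2. □

**What a threshold requires.** A threshold rule needs a gap in the expected number of alarms. Since nodes may differ, the variance of this number can be small even when $T$ is large, and the proof must allow for this.

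**Lemma 2.4.** *Let $X$ and $X'$ each be a sum of $k$ independent Bernoulli variables, with $\Pr[X\ge T]\le1/3$ and $\Pr[X'\ge T]\ge2/3$. Then $\mathrm{var}(X)\le T$ and $\mathbb EX'-\mathbb EX\gtrsim1+\sqrt{\mathrm{var}(X)}$.*

*Proof.* We use two classical results.

- Among sums of $k$ independent Bernoulli variables with a given mean, $\Pr[X\ge T]$ is minimized by an integer constant plus a binomial variable [14, Corollary 2.1].
- The mean and the median of a binomial variable differ by at most $\ln2<0.7$ [13].

We claim that $\mathbb EX<T-0.52$. Otherwise, decrease the Bernoulli parameters until the mean is exactly $T-0.52$. The first result then gives integers $N\ge t\ge1$ such that $\Pr[\mathrm{Bin}(N,(t-0.52)/N)\ge t]\le1/3$. The second gives $\Pr[\mathrm{Bin}(N,(t-0.3)/N)\ge t]\ge1/2$. By Fact 2.1(b) and Bernoulli's inequality, the former probability is at least
$$\frac12\Big(1-\frac{0.22}{t-0.3}\Big)^t\ge\frac12\Big(1-\frac{0.22}{0.7}\Big)>\frac13,$$
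a contradiction. In particular, $\mathrm{var}(X)\le\mathbb EX\le T$.

Applying the claim to $k-X'$ with threshold $k-T+1$ gives $\mathbb EX'>T-0.48$. So the means differ by at least $0.04$. Finally, if $\mathrm{var}(X)$ exceeds a large constant, the Berry–Esseen theorem gives $T-\mathbb EX\ge0.3\sqrt{\mathrm{var}(X)}$. □

**Gap tests.** A *$(\delta,\gamma)$-gap test* is a single-node algorithm whose alarm probability is exactly $\delta$ on yes-instances, and at least $(1+\gamma)\delta$ on no-instances.

**Lemma 2.5.** *Let $T\le\lceil k/2\rceil$. A $(\delta,\gamma)$-gap test with $\delta\ge\min(1/2,T/k)$ and $\gamma\ge24/\sqrt T$ yields a $k$-node $T$-threshold tester with the same number of samples per node.*

*Proof.* Let $M=T/(1+4/\sqrt T)$. Since $M\le T-4/5$, we have $M/k\le\delta$. Each node runs the test and keeps an alarm with probability $M/(k\delta)$.

The number of alarms is binomial. Its mean is $M$ on yes-instances, and at least $(1+4/\sqrt T)T$ on no-instances. In both cases, $T$ is at least $4/\sqrt5$ standard deviations from the mean, so the error probability is at most $5/16$. □

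**Fact 2.6.** *Let $f$ be a polynomial of degree at most $q$ in the input probabilities, with nonnegative coefficients that sum to $K$. A node with $q$ samples can raise an alarm with probability exactly $f/K$.*

Indeed, the node picks a monomial with probability proportional to its coefficient, and checks whether its first samples spell that monomial.

For example, $(n\sum_i\mu(i)^2)^r$ equals $1$ on the uniform distribution, and is at least $(1+\varepsilon^2)^r$ on $\varepsilon$-far ones. So $n^{O(1/\varepsilon^2)}$ nodes can test uniformity under the AND rule with $O(1/\varepsilon^2)$ samples each.

## 3 THE HARD DISTRIBUTIONS

Fix a number of samples $Q\ge 1$ and a bias $0<\alpha\le1$. In each of our families, a random object $H$ determines a distribution $b_H$ on a finite set $\mathcal X$, and declares some points of $\mathcal X$ *light*. For an independent uniform $z:\mathcal X\to\{\pm1\}$, define two distributions on $\mathcal X\times\{\pm1\}$:
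$$P_H(x,s)=\frac{b_H(x)}2,\qquad P_{H,z}(x,s)=\frac{b_H(x)}2\big(1+\alpha\,s\,z(x)\,\mathbf 1[x\text{ is light}]\big).$$
When $b_H$ is uniform and all points are light, these are the distributions used in [19].

**The basic family.** Let $\mathcal X=[N]$ with $N\ge4$, and put
$$h=\min(2Q,\lfloor N/4\rfloor),\qquad\rho=\frac{N-h}h\ge3,\qquad\tau=\Big\lceil\frac{2Q}h\Big\rceil.$$
Let $H$ be a uniformly random set of $h$ *heavy* points. The remaining points are light. The distribution $b_H$ spreads mass $1/2$ evenly over each of the two classes, so a heavy point is $\rho$ times as likely as a light one.

We call the case $h=2Q$ *sparse*. There, $\tau=1$ and $\rho\gtrsim N/Q$. In the remaining *dense* case, $1\le\tau\lesssim Q/N$.

**The grid family.** Let $\mathcal X=[N_1]\times[N_2]$ with $N_1,N_2\ge8Q$. Draw $H_1\subseteq[N_1]$ and $H_2\subseteq[N_2]$ independently from the corresponding basic families, both of which are sparse. Set $b_H=b_{H_1}\otimes b_{H_2}$. A cell is light if both its row and its column are light.

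**Informal discussion.** The signs are informative only at light points that are sampled repeatedly. If the light points are known, a large network can wait for one lucky node that sees the same light point many times. With $H$ hidden, that node should instead conclude that its point is heavy. The next claim makes this precise for every sample.

**Claim 3.1.** *In the basic family, let $x\sim b_H^Q$, and let $t_i$ be the multiplicity of $i$ in $x$. For every $x$ and every $S\subseteq[N]$,*
$$\Pr[S\cap H=\emptyset\mid x]\le\prod_{i\in S}w_i,\qquad\text{where }w_i=\min(1,2\rho^{\tau-t_i}).$$

*Proof.* Given $x$, the probability of $H$ is proportional to $\mathrm{wt}(H)=\prod_{j\in H}\rho^{t_j}$. By the chain rule, it suffices to prove that $\Pr[i\notin H\mid x,\ S'\cap H=\emptyset]\le2\rho^{\tau-t_i}$ whenever $i\notin S'$ and the conditioning event is possible.

Let $H$ avoid $S'\cup\{i\}$. At most $Q/\tau\le h/2$ points have multiplicity at least $\tau$. Hence at least $h/2$ points $j\in H$ have $t_j\le\tau-1$. For each of them, the set $H'=H\setminus\{j\}\cup\{i\}$ avoids $S'$, and $\mathrm{wt}(H)\le\rho^{\tau-1-t_i}\mathrm{wt}(H')$.

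Each $H'$ arises from at most $N-h=\rho h$ pairs $(H,j)$. Summing over the pairs gives
$$\frac h2\sum_{H\cap(S'\cup\{i\})=\emptyset}\mathrm{wt}(H)\le\rho h\cdot\rho^{\tau-1-t_i}\sum_{H'\cap S'=\emptyset}\mathrm{wt}(H').\qquad\square$$

## 4 VIEWING THE LIKELIHOOD RATIO AS A FUNCTION OF THE SIGNS

Write a node's samples as $(x,s)\in\mathcal X^Q\times\{\pm1\}^Q$, and let
$$R_x(s)=\frac{\mathbb E_{H,z}[P_{H,z}^Q(x,s)]}{\mathbb E_H[P_H^Q(x,s)]}.$$
As in [19], call $A\subseteq[Q]$ *evenly covered* if each value occurs an even number of times in $(x_j)_{j\in A}$. Expanding the product over the samples and averaging over $z$ gives
$$R_x=\sum_{A\text{ evenly covered}}\alpha^{|A|}\Pr[x_j\text{ is light for all }j\in A\mid x]\;\chi_A.\tag{1}$$
In particular, $\mathbb E_s[R_x(s)]=1$ for every $x$.

### 4.1 The Main Lemmas

The first lemma holds for both families. The size of the network enters only through the choice of norm.

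**Lemma 4.1.** *Suppose that a $k$-node $T$-threshold protocol with $Q$ samples per node accepts every $P_H$ and rejects every $P_{H,z}$, each with probability at least $2/3$. If $p\ge\max(2,\log_2(k/T))$, then*
$$\max_x\|R_x-1\|_p\gtrsim1/\sqrt T.$$

**Lemma 4.2.** *In the basic family, for every $x$ and every even $p\ge2$,*
$$\min(1,\|R_x-1\|_p)\lesssim\zeta_p:=\frac{\alpha^2Q}N\min\Big(Q,\ p+\sqrt{p\min(Q,N)}\Big).$$

**Lemma 4.3.** *In the grid family, for every $x$,*
$$\min(1,\|R_x-1\|_\infty)\lesssim\frac{\alpha^2Q^3}{N_1N_2}.$$

### 4.2 Proofs of the Lemmas

*Proof of Lemma 4.1.* Let $\xi=\max_x\|R_x-1\|_p$. Let $G_i(x,s)\in[0,1]$ be the alarm probability of node $i$ on the samples $(x,s)$. Denote its means under $P_H^Q$ and $P_{H,z}^Q$ by $\pi_i(H)$ and $\pi_i(H,z)$. Put $v_i(H)=\pi_i(H)(1-\pi_i(H))$ and $V(H)=\sum_iv_i(H)$.

By Lemma 2.4, for all $H,z$ we have $V(H)\le T$ and
$$\sum_i\big(\pi_i(H,z)-\pi_i(H)\big)\gtrsim1+\sqrt{V(H)}.\tag{2}$$
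The average of the left side over $H,z$ is
$$\sum_i\mathbb E_H\,\mathbb E_{P_H^Q}\big[G_i\cdot(R_x-1)\big]=\mathbb E_H\sum_i\mathbb E_{P_H^Q}\big[(G_i-\pi_i(H))(R_x-1)\big].\tag{3}$$
The equality holds because, under $P_H^Q$, the signs are uniform and independent of $x$.

Fix $H$. Since $G_i\in[0,1]$, we have $|G_i-\pi_i|\le1$ and $\mathbb E|G_i-\pi_i|\le2v_i$. By Hölder's inequality, the $i$-th term on the right of (3) is at most $\xi(2v_i)^{1-1/p}$. By concavity and $V\le T$,
$$\sum_i(2v_i)^{1-1/p}\le2k^{1/p}V^{1-1/p}\le2(k/T)^{1/p}\sqrt{TV}\le4\sqrt{TV}.$$
Together with (2), this gives $1+\mathbb E\sqrt V\lesssim\xi\sqrt T\,\mathbb E\sqrt V$, and the lemma follows. □

For the next two proofs, fix $x$. For each point $i\in\mathcal X$, let $I_i=\{j:x_j=i\}$ and $t_i=|I_i|$, and define
$$g_i=\sum_{\emptyset\ne A\subseteq I_i,\ |A|\text{ even}}\alpha^{|A|}\chi_A.$$
Then $g_i=0$ if $t_i\le1$, and $\|g_i\|_\infty\le\alpha^22^{t_i}$ always.

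*Proof of Lemma 4.2.* By (1) and Claim 3.1, $R_x\preceq\prod_i(1+w_ig_i)$. Let $a=\alpha^2Q/N$. For each $i$ with $t_i\ge2$, we construct a mean-zero function $Y_i$ of the signs in $I_i$ such that
$$1+w_ig_i\preceq e^{Y_i},\qquad\|Y_i\|_\infty\lesssim at_i,\qquad\|Y_i\|_u\lesssim au\ \text{ for all }u\ge1.\tag{4}$$

*Sparse case.* Take $Y_i=w_ig_i$. Then $\|Y_i\|_\infty\le2\alpha^2\rho^{1-t_i}2^{t_i}\le8\alpha^2/\rho\lesssim a$.

*Dense case, $t_i\ge3\tau$.* Again take $Y_i=w_ig_i$. Then $\|Y_i\|_\infty\le2\alpha^23^{-2t_i/3}2^{t_i}\le2\alpha^2\lesssim a$.

*Dense case, $t_i<3\tau$.* Take
$$Y_i=\alpha^2\sum_{\{j,j'\}\subseteq I_i,\ j\neq j'}s_js_{j'}=\frac{\alpha^2}2\Big(\Big(\sum_{j\in I_i}s_j\Big)^2-t_i\Big).$$
Every set $A\subseteq I_i$ of size $2d$ has a perfect matching, so the coefficient of $\chi_A$ in $Y_i^d/d!$ is at least $\alpha^{2d}$. This proves the first part of (4). The other two follow from $\alpha^2t_i\lesssim a$ and Khintchine's inequality.

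Let $Z=\sum_iY_i$. The summands are independent, and there are at most $\min(Q,N)$ of them. Integrating Bernstein's tail bound for subexponential variables [21, Theorem 2.8.1] gives
$$\|Z\|_u\lesssim a\big(u+\sqrt{u\min(Q,N)}\big).$$
Also $\|Z\|_\infty\lesssim aQ$. Hence $\|Z\|_u\le C\zeta_u$ for all $u\ge1$, with an absolute constant $C$.

Now $R_x-1\preceq e^Z-1$, and $\zeta_{dp}\le d\zeta_p$ for $d\ge1$. Since $p$ is even,
$$\|R_x-1\|_p\le\sum_{d\ge1}\frac{\|Z\|_{dp}^d}{d!}\le\sum_{d\ge1}\frac{(Cd\zeta_p)^d}{d!}\le\sum_{d\ge1}(eC\zeta_p)^d.$$
If $eC\zeta_p\le1/2$, this is at most $2eC\zeta_p$. Otherwise the lemma is trivial. □

*Proof of Lemma 4.3.* Given $x$, the sets $H_1,H_2$ are still independent, and Claim 3.1 applies to each with $\tau=1$. Let $\rho_1,\rho_2$ be their mass ratios.

Let $S$ be a set of cells, each with multiplicity $t_c\ge2$. If a row meets $S$ and has multiplicity $t$, then $t-1\ge\sum(t_c-1)$, where the sum is over the cells of $S$ in that row. The same holds for columns. Therefore
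$$\Pr[\text{all cells of }S\text{ are light}\mid x]\le\prod_{c\in S}4(\rho_1\rho_2)^{1-t_c}.$$
At most $Q/2$ cells have $t_c\ge2$, so (1) gives
$$\|R_x-1\|_\infty\le\prod_{c:\,t_c\ge2}\big(1+4\alpha^22^{t_c}(\rho_1\rho_2)^{1-t_c}\big)-1\le\exp\Big(\frac{8\alpha^2Q}{\rho_1\rho_2}\Big)-1.$$
Finally, $\rho_1\rho_2\gtrsim N_1N_2/Q^2$. □

## 5 TWO GAP TESTS

We now construct single-node tests that match Lemmas 4.2 and 4.3. Define
$$\eta(q,\ell)=\frac{q\varepsilon^2}n\min\Big(q,\ \ell+\sqrt{\ell\min(q,n)}\Big).$$

**Lemma 5.1.** *There is a constant $c_1>0$ such that, for all integers $q\ge2$ and $\ell\ge1$, closeness has a $(\delta,\gamma)$-gap test with $q$ samples, $\delta\ge2^{-\ell}$ and $\gamma\ge c_1\min(1,\eta(q,\ell))$.*

**Lemma 5.2.** *For every integer $q\ge1$, independence has a $(\delta,\gamma)$-gap test with $O(q)$ samples, some $\delta>0$, and*
$$\gamma\gtrsim\min\Big(1,\ \frac{q^2\varepsilon^2}n,\ \frac{q^3\varepsilon^2}{nm}\Big).$$

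### 5.1 Proof of Lemma 5.1

We may assume $\ell<q$, since $\eta(q,q-1)\ge\eta(q,\ell)/2$ for every $\ell$. Write $\lambda=q/n$ and $D=\min(q,n)$.

The node first replaces each sample by a uniform element with probability $1/2$. We keep the names $\mu,\nu$ for the resulting distributions. It then generates $q$ pairs $(x_j,s_j)$, where $s_j$ is a fair sign, and $x_j$ is drawn from $\mu$ if $s_j=1$ and from $\nu$ otherwise. Put
$$b_i=\frac{\mu(i)+\nu(i)}2\ge\frac1{2n},\qquad d_i=\frac{\mu(i)-\nu(i)}{\mu(i)+\nu(i)}.$$
The $x_j$ are independent samples from $b$. Given them, the signs are independent with means $d_{x_j}$. On yes-instances $d=0$. On no-instances $\sum_ib_i|d_i|\ge\varepsilon/4$, and hence $\sum_ib_id_i^2\ge\varepsilon^2/16$.

We describe two tests. Each has alarm probability exactly $2^{-\ell}$ when $d=0$. On a given input, we write their alarm probabilities as $2^{-\ell}(1+\gamma_A)$ and $2^{-\ell}(1+\gamma_B)$.

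**Test A.** Pick a uniform $z\in\{\pm1\}^n$. Form $\ell+1$ disjoint groups, each of $\lfloor q/(\ell+1)\rfloor$ of the signs $s_jz_{x_j}$. Raise an alarm if all the group majorities agree.

Given $z$, these signs are independent with mean $\beta=\sum_iz_ib_id_i$. By Fact 2.3 and symmetry, the majorities have a common mean $\theta$ with $\theta^2\gtrsim\min(1,q\beta^2/\ell)$. They agree with probability
$$\frac{(1+\theta)^{\ell+1}+(1-\theta)^{\ell+1}}{2^{\ell+1}}\ge2^{-\ell}\Big(1+\binom{\ell+1}2\theta^2\Big).$$
By the Paley–Zygmund inequality, $\beta^2\ge\frac12\sum_ib_i^2d_i^2$ with probability at least $1/12$. Since $b_i\ge1/(2n)$,
$$\gamma_A\gtrsim\min\Big(1,\ \ell\lambda\sum_ib_id_i^2\Big)\gtrsim\min(1,\ell\lambda\varepsilon^2).\tag{5}$$

This proves the lemma when $\ell>D$. When $\ell\le D$, the node runs Test A or the following Test B, each with probability $1/2$. It remains to show that $\gamma_B\ge0$ and
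$$\gamma_A+\gamma_B\gtrsim\min(1,\lambda\varepsilon^2\sqrt{\ell D}).\tag{6}$$

**Test B.** Let $r=\lceil\lambda/16\rceil$. If element $i$ occurs $t_i$ times, form $\lfloor t_i/(2r)\rfloor$ disjoint chunks of $2r$ of its occurrences. Each chunk outputs one sign: the majority of the signs in its first half, times the majority in its second half.

There are at most $q/(2r)\le8D$ chunks. Pad their outputs with fair signs to form $\ell$ groups of size $\lceil8D/\ell\rceil$. All of this grouping depends only on $x$. Raise an alarm if every group has majority $+1$.

Given $x$, the outputs are independent. By Fact 2.3, a chunk of element $i$ has mean $\gtrsim\min(1,rd_i^2)$. So the group majorities have means $\theta_g\ge0$, and the alarm probability is $2^{-\ell}\prod_g(1+\theta_g)\ge2^{-\ell}(1+\sum_g\theta_g)$. Facts 2.3 and 2.2 now give
$$\gamma_B\gtrsim\min\Big(1,\sum_i\mathbb E\min(1,W_i)\Big),\qquad W_i=\sqrt{\ell/D}\,\min(1,rd_i^2)\Big\lfloor\frac{t_i}{2r}\Big\rfloor.$$

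*Case $\lambda\le16$.* Here $r=1$. We apply Fact 2.1. If $qb_i\ge8$, then $\lfloor t_i/2\rfloor\gtrsim qb_i\gtrsim\lambda qb_i$ with probability at least $1/2$. Otherwise, $t_i\ge2$ with probability $\gtrsim(qb_i)^2\ge\lambda qb_i/2$. Since $\sqrt{\ell/D}\,d_i^2\le1$, in both cases
$$\mathbb E\min(1,W_i)\gtrsim\min\big(1,\sqrt{\ell/D}\,\lambda q\,b_id_i^2\big).$$
Summing over $i$ and using $q\ge D$ proves (6).

*Case $\lambda>16$.* Here $D=n$, $r\le\lambda/8$ and $qb_i>8$. With probability at least $1/2$ we have $t_i\ge qb_i/2\ge2r$, and then $\lfloor t_i/(2r)\rfloor\ge t_i/(4r)\ge nb_i$. Hence
$$\gamma_B\gtrsim\min\Big(1,\sqrt{\ell n}\sum_ib_i\min(1,\lambda d_i^2)\Big).\tag{7}$$

Let $S=\{i:\lambda d_i^2>1\}$. If $\sum_{i\notin S}b_i|d_i|\ge\varepsilon/8$, then (6) follows from (7) and Cauchy–Schwarz. Otherwise, $\sum_{i\in S}b_i|d_i|\ge\varepsilon/8$. Put
$$u=\ell\lambda\sum_{i\in S}b_id_i^2,\qquad v=\sqrt{\ell n}\sum_{i\in S}b_i.$$
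By (5) and (7), $\gamma_A+\gamma_B\gtrsim\min(1,u+v)\ge\min(1,uv)$. By Cauchy–Schwarz, $uv\ge\lambda\sqrt{\ell n}\,\varepsilon^2/64$. This proves (6). □

### 5.2 Proof of Lemma 5.2

The node first replaces each coordinate of each sample, independently with probability $1/2$, by a uniform value. Let $\mu$ be the resulting distribution. It has full support, and its marginals satisfy $\mu_1\ge1/(2n)$ and $\mu_2\ge1/(2m)$.

This operation multiplies the difference between a distribution and the product of its marginals by $1/4$. So the function
$$W(x,y)=\frac{\mu(x,y)}{\mu_1(x)\mu_2(y)}$$
is identically $1$ on yes-instances, whereas on no-instances
$$\mathbb E_\mu|\ln W|\ge\mathbb E_\mu(1-1/W)_+=\tfrac12\|\mu-\mu_1\otimes\mu_2\|_1\ge\varepsilon/8.\tag{8}$$
We construct a polynomial for Fact 2.6 as an expected product of powers of $W$, arranged so that every denominator cancels.

**The polynomial.** Let $B=\min(q,n)$ and $r=\lceil q/n\rceil$. Note that $r=1$ if $B<n$. Consider the following independent draws:

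- a *row list* of $32rB$ samples from $\mu_1$;
- a *column list* of $32rB$ samples from $\mu_2$;
- *batches* $0,\dots,r$, each of $B$ samples from $\mu$.

A sample $(x,y)$ in a batch is *covered* if two conditions hold. The number of copies of $x$ in the row list is at least $r$ times the number of samples of that batch in row $x$, and the analogous condition holds for $y$ and the column list.

Keep each covered sample independently with probability $1/2$. Let $A_j$ be the product of $W$ over the kept samples of batch $j$, and define
$$f(\mu)=\mathbb E\big[A_0^{\,r}A_1^{-1}\cdots A_r^{-1}\big].$$
On yes-instances, $f=1$.

Expand the expectation as a sum over outcomes. The probability of an outcome is a constant times one factor $\mu_1(x)$, $\mu_2(y)$ or $\mu(x,y)$ for each draw. By the covering condition, the factors from the two lists cancel the denominator of $A_0^r$. For $j\ge1$, the factors from batch $j$ cancel the denominator of $A_j^{-1}$. The marginals are sums of entries of $\mu$, so $f$ is a polynomial with nonnegative coefficients and degree $O(rB)=O(q)$.

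**The gap.** Let $C_j$ be the multiset of covered samples of batch $j$, and put $u_e=\ln W(e)$. Averaging only over which samples are kept, we get
$$f=\mathbb E\Big[\prod_{e\in C_0}\exp(ru_e/2)\cosh(ru_e/2)\ \prod_{j=1}^r\prod_{e\in C_j}\exp(-u_e/2)\cosh(u_e/2)\Big].$$
Apply Jensen's inequality to the logarithm. The $C_j$ are identically distributed, so the terms linear in $u_e$ cancel. Since $\cosh\ge1$, we obtain
$$\ln f\ge\mathbb E\sum_{e\in C_0}\ln\cosh(ru_e/2).\tag{9}$$

Condition on a particular sample of batch $0$ being $(x,y)$, and put $a=B\mu_1(x)$ and $a'=B\mu_2(y)$. By Markov's inequality, with probability at least $1/2$ the batch has at most $4a$ other samples in row $x$ and at most $4a'$ other samples in column $y$. Suppose this happens.

- If $a\ge1/4$, then $8ra$ copies of $x$ in the row list suffice. Their expected number is $32ra\ge8$, so they are present with probability at least $1/2$.
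- If $a<1/4$, then $B<n$, so $r=1$ and one copy suffices. It is present with probability at least $1-e^{-32a}\ge a$.

The column list behaves in the same way, independently. So, whatever $(x,y)$ is, the sample is covered with probability at least $\frac B{8n}\min(1,B/m)$. By (8), (9) and the convexity of $\ln\cosh$, every no-instance satisfies
$$\ln f\ge\frac{B^2}{8n}\min\Big(1,\frac Bm\Big)\ln\cosh\frac{r\varepsilon}{16}\gtrsim\frac{B^2}n\min\Big(1,\frac Bm\Big)\min(1,r^2\varepsilon^2).$$
For $q\le n$, the right side equals $\min(q^2\varepsilon^2/n,\ q^3\varepsilon^2/(nm))$. For $q>n$, it is at least $\min(1,q^2\varepsilon^2/n)$. Since $f-1\ge\ln f$, Fact 2.6 completes the proof. □

## 6 APPLYING THE LEMMAS

### 6.1 Closeness Testing

*Proof of Theorem 1.1.* Put $A=n/(\varepsilon^2\sqrt T)$. The condition $\eta(q,L)\ge1/\sqrt T$ says that
$$q^2\ge A,\qquad q(L+\sqrt{Lq})\ge A,\qquad q(L+\sqrt{Ln})\ge A.$$
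Given the first inequality, the second is equivalent up to constants to $q\sqrt{Lq}\ge A$, as one sees by considering $L\le q$ and $L>q$ separately.

Also $\eta(Cq,L)\ge C\eta(q,L)$ for $C\ge1$. So for each constant $c>0$, the least positive integer $q$ with $\eta(q,L)\ge c/\sqrt T$ has the order stated in the theorem.

*Lower bound.* Suppose that a tester with $q$ samples exists. Clearly $q\ge1$. Take the basic family with $N=\lfloor n/2\rfloor$, $Q=2q$ and $\alpha=\varepsilon$, and embed $[N]\times\{\pm1\}$ in $[n]$.

A node with $Q$ samples treats the first $q$ as samples from $\mu$. It negates the signs of the rest and treats them as samples from $\nu$. Under $P_H$, this gives $\mu=\nu$. Under $P_{H,z}$, it gives $\mu=P_{H,z}$ and $\nu=P_{H,-z}$, which are at distance exactly $\varepsilon$. Lemmas 4.1 and 4.2 with $p=2\lceil L\rceil$ yield
$$1/\sqrt T\lesssim\zeta_p\lesssim\eta(q,L).$$

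*Upper bound.* Let $T_0=(24/c_1)^2$. If $T\ge T_0$, take $\ell=\max(1,\lfloor\log_2(k/T)\rfloor)=\Theta(L)$. Choose the least $q\ge2$ with $c_1\eta(q,\ell)\ge24/\sqrt T$, and apply Lemmas 5.1 and 2.5.

If $T<T_0$, fix a constant integer $j$ with $(1+c_1)^j\ge25$, and let $\ell=\lfloor\log_2(k/T)/j\rfloor$. Suppose first that $\ell\ge1$, so that $\ell=\Theta(L)$. Choose the least $q\ge2$ with $\eta(q,\ell)\ge1$. Run the test of Lemma 5.1 independently $j$ times, and raise an alarm only if all runs do. This is a gap test with $\delta\ge T/k$ and $\gamma\ge24$, so Lemma 2.5 applies.

In the remaining case, $k<2^jT_0=O(1)$. Then every node runs the centralized tester of [6], amplified to error $1/(3k)$. Its cost is within the claimed bound, because $T$ and $L$ are $O(1)$. □

### 6.2 Independence Testing

*Proof of Theorem 1.2.* For the upper bound, let $q$ be the expression in the theorem, rounded up. Lemma 5.2 gives a gap test with $\gamma\gtrsim1/\sqrt T$. A constant number of repetitions, as above, raises the gap to $24/\sqrt T$. Lemma 2.5 then applies for all large enough $k$.

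For the lower bound, suppose that a tester with $q\ge1$ samples exists for some $k$. If $\pi$ is any product distribution, the triangle inequality gives $\|\mu-\mu_1\otimes\mu_2\|_1\le3\|\mu-\pi\|_1$. So $\mu$ is a no-instance whenever it is at distance at least $3\varepsilon$ from the product of its marginals.

First take the basic family with $N=n$, $Q=q$ and $\alpha=6\varepsilon$, using the sign as the second coordinate. Each $P_H$ is a product distribution. If the sign has mean $\beta$ under $P_{H,z}$, then the distance of $P_{H,z}$ from the product of its marginals is
$$\sum_xb_H(x)\,\big|\alpha z(x)\mathbf 1[x\text{ is light}]-\beta\big|\ge\frac{|\beta|}2+\frac{\alpha-|\beta|}2=3\varepsilon.$$
Lemmas 4.1 and 4.2, with a large enough even $p$, give
$$q^2\varepsilon^2/n\gtrsim1/\sqrt T.\tag{10}$$

It remains to show that $q^3\varepsilon^2/(nm)\gtrsim1/\sqrt T$. If $8q>\lfloor m/2\rfloor$, this follows from (10). Otherwise, take the grid family with $N_1=\lfloor n/2\rfloor$, $N_2=\lfloor m/2\rfloor$, $Q=q$ and $\alpha=12\varepsilon$.

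A node converts each sample $((x,y),s)$ into the pair $((x,s'),(y,ss'))$, where $s'$ is a fresh fair sign. This turns $P_H$ into a product distribution. It turns $P_{H,z}$ into a distribution with the same marginals, at distance $\alpha/4=3\varepsilon$ from that product. Lemmas 4.1 and 4.3 give the required bound. □

### 6.3 The AND Rule with Shared Coins

The quantity $\sum_i\max(\mu(i),\nu(i))=1+\|\mu-\nu\|_1/2$ is increasing in every input probability. Shared coins let the nodes agree on a random polynomial with nonnegative coefficients whose *typical* value reveals this quantity.

*Proof of Theorem 1.3.* Let $t=\lceil12/\varepsilon\rceil$, and let $S$ be a positive stable variable with $\mathbb Ee^{-uS}=\exp(-u^{1/t})$ for $u\ge0$. We need two properties of $S$.

First, for independent copies $S_i$ and constants $c_i\ge0$, comparing Laplace transforms shows that
$$\sum_ic_iS_i\ \overset d=\ \Big(\sum_ic_i^{1/t}\Big)^tS.\tag{11}$$

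Second, if $E$ is an independent standard exponential variable, then $\Pr[E/S>u]=\exp(-u^{1/t})$. So $(E/S)^{1/t}$ is also standard exponential. Taking logarithms shows that $\frac1t\ln S$ has mean $\sigma=-(1-1/t)\,\mathbb E\ln E\ge0$, and variance at most $\mathrm{var}(\ln E)=\pi^2/6$.

By Chebyshev's inequality, we can therefore choose an integer $r=\Theta(1/\varepsilon^2)$, $r\ge10$, such that $r$ independent copies satisfy
$$\Pr\Big[\Big|\frac1{tr}\sum_{j=1}^r\ln S_j-\sigma\Big|>\frac\varepsilon{24}\Big]\le0.05.\tag{12}$$

**The protocol.** The shared coins specify independent copies $S_{ij}$ for $i\in[n]$ and $j\in[r]$. They define the polynomial
$$f(\mu,\nu)=\prod_{j=1}^r\sum_{i=1}^nS_{ij}\big(\mu(i)^t+\nu(i)^t\big),$$
which has degree $tr=O(1/\varepsilon^3)$. Let $K$ be the sum of its coefficients. Put
$$\beta=\ln(1+\Delta/2),\qquad\theta=\exp\big(tr(\beta+\sigma+\varepsilon/6)\big),\qquad k=(2n^t)^r.$$
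If $K\le\theta k$, each node raises an alarm with probability $f/(\theta k)$, using Fact 2.6 and its own coins. Otherwise, all nodes stay silent. By (11), $K$ is distributed as $k\prod_{j=1}^rS_j$, so by (12) the silent case has probability at most $0.05$.

**Correctness.** By (11), $f$ is distributed as $\Phi^{tr}\prod_{j=1}^rS_j$, where $\Phi=\sum_i(\mu(i)^t+\nu(i)^t)^{1/t}$. Moreover,
$$1+\tfrac12\|\mu-\nu\|_1\le\Phi\le2^{1/t}\big(1+\tfrac12\|\mu-\nu\|_1\big).$$

If $\|\mu-\nu\|_1\le\Delta$, then $\ln\Phi\le\beta+\varepsilon/12$. By (12), with probability at least $0.95$ we have $f/\theta\le e^{-tr\varepsilon/24}\le e^{-r/2}$. A union bound over the nodes shows that the network rejects with probability at most $0.05+e^{-r/2}<1/3$.

If $\|\mu-\nu\|_1\ge\Delta+\varepsilon$, then $\ln\Phi\ge\beta+\varepsilon/4$. With probability at least $0.95$ we have $f/\theta\ge e^{r/2}$. Given the shared coins, the alarms are independent. So the network accepts with probability at most $0.1+\exp(-e^{r/2})<1/3$.

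For independence, apply this tester with $\Delta=0$ to $\mu$ and $\mu_1\otimes\mu_2$, on a domain of size $nm\le n^2$. A node obtains one sample of $\mu_1\otimes\mu_2$ from two samples of $\mu$. □
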